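# Sharp Exponents for Convex Representatives of Intersectional Fairness Constraints on Threshold Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many constraints, and hence how many Lagrange multipliers, are needed to protect all groups defined by thresholds on $k\ge3$ sensitive attributes, with $k$ fixed. The constraints are chosen before training. Each is an arbitrary convex condition on at most $r$ linear forms in auxiliary variables and in $N$ per-sample outputs from $[0,1]$. Together they must admit every fair output vector and exclude every vector whose size-weighted violation exceeds $\varepsilon$. Let $B=\min\{N,1/\varepsilon\}$ be large and let $r\le B$. We prove that the worst-case optimal number of constraints is $(B/r)^{k/2}$, and that it rises to $(B/r)^k$ without auxiliary variables. Both orders hold up to constant factors if $r$ is bounded or $\varepsilon\le1/N$, and up to a power of $\log(2r)$ otherwise. The main tool is a sharp rank inequality: whenever a certain clique–coloring matrix with $n^k$ rows is a sum of entrywise nonnegative matrices $R_j$, we have $\sum_j\operatorname{rank}(R_j)^{k/2}=\Omega(n^k)$.

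## 1 Introduction

Classifiers used in lending, hiring and criminal justice can treat each broad demographic group acceptably and still harm an intersection of those groups (Kearns et al., 2018). A common remedy is to train under one fairness constraint per group. A Lagrangian method then maintains one multiplier per constraint, and the number of intersections grows quickly.

The paper introducing the primal-dual method PLADA (Anonymous, n.d.) meets this difficulty in its Section 5.3. Ten thresholds on each of three attributes produce 535 groups of non-negligible size, and that paper replaces their constraints by a single average. Elsewhere it merges constraints through absolute values and maxima, and it adds artificial variables to the problem. Its fairness guarantee concerns feasibility for the constraints given to the method. For the intersectional problem, this controls only the average group.

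This work asks how far such compression can go if the guarantee must cover every group. We allow all three devices together: averaging, convex non-smooth merging and artificial variables.

### 1.1 Related Work

Heavily constrained learning has been approached by sampling constraints (Cotter et al., 2016), by searching for violated groups (Kearns et al., 2018), and by parameterizing the multipliers (Narasimhan et al., 2020). Molina & Loiseau (2022) bound intersectional unfairness through marginal quantities. Analyses of non-convex Lagrangian methods (Kim et al., 2024; Zhu & Li, 2026) take the constraint system as given. We study the smallest possible fixed system.

Our question is one about extended formulations. Their connection to factorizations of slack matrices is due to Yannakakis (1991). It was extended to approximations by Braun et al. (2015) and to general cones by Gouveia et al. (2013). Lifting theorems turn locally consistent distributions into size lower bounds for linear and semidefinite programs (S. O. Chan et al., 2016; Lee et al., 2015; Kothari et al., 2017). Fawzi & Parrilo (2013) treat semidefinite blocks of fixed size, and Saunderson (2020) gives obstructions for products of cones with short chains of faces. We know of no earlier bound that is sharp jointly in the number and the dimension of arbitrary convex constraints.

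Finding the worst threshold group is a weighted depth problem, which T. M. Chan (2013) solves in time $O(N^{k/2})$ for $k\ge3$. Reductions from clique problems give conditional hardness for such problems (T. M. Chan, 2010; Backurs et al., 2016). Our upper bound uses Chan's partition. For $\varepsilon=0$ and $r=1$, it is essentially his algorithm written as a linear program, in the manner of Martin et al. (1990).

Several ingredients of our lower bounds also have precedents. Encoding pairwise interactions by points follows the reductions just cited. Testing cliques against colorings is classical in monotone complexity (see Alon & Boppana, 1987), and slack matrices that count witnesses appear in Hrubeš (2012) and Göös et al. (2018). Irony et al. (2004) use a projection inequality to bound the work possible with limited memory. Our argument without auxiliary variables adapts the hiding sets of Kaibel & Weltge (2015).

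### 1.2 Our Contributions

All results concern fixed $k\ge3$, large $B=\min\{N,1/\varepsilon\}$, and the convex systems of Definition 1.

- We prove unconditionally that some data sets require $\Omega((B/r)^{k/2})$ constraints when each reads at most $r$ linear forms. The convex sets and the number of auxiliary variables are unrestricted.
- We construct a system of this size for every data set and every $r\le B$. There is an extra polylogarithmic factor in $r$ when $\varepsilon>1/N$. For bounded $r$, no logarithm is lost.
- Without auxiliary variables, we show with the same precision that the answer is $(B/r)^k$. Auxiliary variables therefore halve the exponent, and cannot do more.

## 2 Preliminaries

### 2.1 Fair Classification on Threshold Groups

An *instance* consists of attribute vectors $s_1,\dots,s_N\in\mathbb R^k$ and nonempty finite threshold sets $T_1,\dots,T_k$. Each $t\in T_1\times\dots\times T_k$ defines the group $G_t=\{i:s_i\le t\}$, where the inequality is coordinatewise.

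A classifier $f_\theta$ produces an output vector $v\in[0,1]^N$. For example, $v_i$ may be the sigmoid surrogate $\sigma(f_\theta(x_i))$ or a bounded loss. Let $\bar v$ be the mean output, and define

$$w_i=\frac{v_i-\bar v}{N},\qquad V_t(v)=\sum_{i\in G_t}w_i .\tag{1}$$

Thus $V_t$ is the excess of the group mean over the population mean, multiplied by the group's share of the data. The PLADA paper keeps groups whose share exceeds 1%. On those groups, the weighted and unweighted violations differ by a factor of at most 100.

### 2.2 Convex Representatives

**Definition 1** ($\varepsilon$-representative). Consider a system

$$A_j(v,z)\in\mathcal C_j,\qquad j=1,\dots,m,\tag{2}$$

where $z$ is a vector of auxiliary variables, $A_j$ is a linear map into $\mathbb R^{r_j}$, and $\mathcal C_j$ is convex. We call $r_j\ge1$ the *arity* of constraint $j$. The system *accepts* $v$ if (2) holds for some $z$. It is an *$\varepsilon$-representative* if, for every $v\in[0,1]^N$,

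$$\max_tV_t(v)\le0\ \Longrightarrow\ v\text{ is accepted}\ \Longrightarrow\ \max_tV_t(v)\le\varepsilon .$$

It is *direct* if it has no auxiliary variables.

The system may depend arbitrarily on the instance. When $\mathcal C_j=\{g_j\le0\}$, training with loss $F$ uses the Lagrangian

$$F(\theta)+\sum_{j=1}^m\lambda_j\,g_j\big(A_j(v(\theta),z)\big),$$

so $m$ is the number of multipliers. The constraints are generally non-convex and non-smooth in $\theta$.

We allow $\varepsilon=0$, with $1/0=\infty$, and write

$$B=\min\{N,1/\varepsilon\},\qquad \Lambda(r)=\begin{cases}1,&\varepsilon\le1/N,\\ (\log_2 2r)^{2k-2},&\varepsilon>1/N.\end{cases}$$

Constants $c,C,c_0,C_1,B_0>0$ depend only on $k$. The values of $c$ and $C$ may change between occurrences.

## 3 A Hierarchical Representative

In this section we construct a small representative. The idea is to divide the thresholds into cells on which $V_t$ is nearly a sum of univariate functions. Auxiliary variables can maximize such a sum one coordinate at a time.

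### 3.1 Cells and Interacting Samples

After relabeling, we may assume that $T_\ell=\{1,\dots,|T_\ell|\}$ and $s_{i\ell}\in\{1,\dots,|T_\ell|+1\}$. An interval $I\subseteq T_\ell$ *splits* sample $i$ if $\min I<s_{i\ell}\le\max I$. A *cell* $Q$ is a product of intervals $I_\ell(Q)$, called its sides.

We use a tree of cells whose root is $T_1\times\dots\times T_k$. Each cell is partitioned into one or two children. Put $S(Q)=[N]$ at the root. For any other cell, let $S(Q)$ be the set of samples split by at least two sides. Lemma 6 gives a tree in which every cell of depth $d$ satisfies

$$|S(Q)|\le n_d:=2k^2N\,2^{-2d/k}.\tag{3}$$

Write $W_S(t)=\sum_{i\in S\cap G_t}w_i$. If $Q'$ is a child of $Q$, then $S(Q')\subseteq S(Q)$. As $t$ ranges over $Q'$, the membership in $G_t$ of a sample from $S(Q)\setminus S(Q')$ depends on at most one coordinate of $t$. Hence

$$W_{S(Q)}(t)=W_{S(Q')}(t)+\sum_{\ell=1}^k\phi_{Q',\ell}(t_\ell),\qquad t\in Q',\tag{4}$$

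where each $\phi_{Q',\ell}(a)$ is a linear form in $v$.

### 3.2 Description of the Construction

The construction uses an error allowance $e$ and a unit $u$, both measured in samples. If $\varepsilon\le1/N$, set $e=0$ and $u=1$. Otherwise set $e=u=c_0\varepsilon N$, where

$$c_0=\tfrac12\Big(1+\frac{k}{1-2^{-1/(2k)}}\Big)^{-1}.$$

In both cases $u\ge c_0N/B$. Lemma 5 supplies an approximation $\widetilde W_S$ of $W_S$ that has error at most $e/N$ and uses few linear forms.

---

**Algorithm 1:** Hierarchical representative

---

1. **Input:** an instance, a tolerance $\varepsilon$, and a size parameter $b\in[1,B]$.
2. Build the tree to the first depth $H$ with $n_H\le bu$. Set $e_d=e\,2^{-(H-d)/(2k)}$ and $\eta=(e+k\sum_{d=0}^He_d)/N$.
3. For each cell $Q$ of depth $d$, use Lemma 5(a) to cut each side into blocks that split at most $e_d$ samples of $S(Q)$. Let $\pi_{Q,\ell}$ round a threshold down to the left end of its block.
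4. Retain the root. Let its sets $U_\ell(Q)$ be the left ends of its blocks, and set $z_{Q,\ell,a}=0$ there. Write $U(Q)=\prod_\ell U_\ell(Q)$.
5. Going down the tree, retain each child $Q'$ of a retained cell $Q$ if $U(Q)\cap Q'\ne\emptyset$. Set $U_\ell(Q')=\pi_{Q',\ell}(U_\ell(Q)\cap I_\ell(Q'))$. For every $\ell$ and every $a\in U_\ell(Q)\cap I_\ell(Q')$, impose
$$z_{Q',\ell,\pi_{Q',\ell}(a)}\ \ge\ z_{Q,\ell,a}+\phi_{Q',\ell}(a).\tag{5}$$
6. For every retained cell $Q$ of depth $H$, impose
$$\max_{t\in U(Q)}\Big\{\sum_\ell z_{Q,\ell,t_\ell}+\widetilde W_{S(Q)}(t)\Big\}\le\eta.\tag{6}$$

---

The allowances $e_d$ shrink geometrically toward the root. This gives $\eta\le\varepsilon/2$ regardless of the depth of the tree.

## 4 Size Guarantees

We now show that Algorithm 1 attains the optimal exponent. We make one assumption.

**Assumption 1.** The number of attributes satisfies $k\ge3$, and $B\ge B_0$ for a sufficiently large constant $B_0$.

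### 4.1 Main Results

The supporting lemmas are in Appendix B, and the theorems are proved in Appendix C.

**Theorem 1** (General representatives). *Suppose that Assumption 1 holds.*

*(a) There is an instance with $N$ samples, in which every group has at least $N/4$ members, such that every $\varepsilon$-representative satisfies*

$$\sum_{j=1}^m r_j^{k/2}\ge c\,B^{k/2}.$$

*(b) For every instance and every integer $1\le r\le B$, there is an $\varepsilon$-representative with at most $C(\Lambda(r)B/r)^{k/2}$ polyhedral constraints, each of arity at most $r$.*

**Theorem 2** (Direct representatives). *Suppose that Assumption 1 holds.*

*(a) There is an instance with $N$ samples, in which every group has at least $N/4$ members, such that every direct $\varepsilon$-representative satisfies $\sum_jr_j^k\ge cB^k$.*

*(b) For every instance and every integer $1\le r\le B$, there is a direct $\varepsilon$-representative with at most $C(\Lambda(r)B/r)^k$ polyhedral constraints, each of arity at most $r$.*

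**Remark 1.** Under Assumption 1, the worst-case optimal number of constraints is therefore as follows.

| Regime | Direct | With auxiliary variables |
|---|---|---|
| $\varepsilon\le1/N$, any $r\le N$ | $\Theta((N/r)^k)$ | $\Theta((N/r)^{k/2})$ |
| $\varepsilon>1/N$, bounded $r$ | $\Theta(\varepsilon^{-k})$ | $\Theta(\varepsilon^{-k/2})$ |

Theorem 1(a) follows from a statement about one matrix. A *coloring* is a tuple $\chi$ of maps $\chi_\ell:[n]\to[k-1]$, one for each $\ell\in[k]$. For $t\in[n]^k$, put $\chi(t)=(\chi_1(t_1),\dots,\chi_k(t_k))$. Let $\operatorname{coll}(y)$ count the pairs $\ell<\ell'$ with $y_\ell=y_{\ell'}$. The pigeonhole principle gives $\operatorname{coll}(\chi(t))\ge1$.

**Theorem 3** (Rank inequality). *Let $k\ge3$, $n\ge1$ and $M(t,\chi)=\operatorname{coll}(\chi(t))-\frac12$. If $M=\sum_jR_j$ and every $R_j$ is entrywise nonnegative, then*

$$\sum_j\operatorname{rank}(R_j)^{k/2}\ge c\,n^k .$$

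The inequality is sharp at every scale. For $1\le p\le n$, divide the rows into $O((n/p)^k)$ boxes of side at most $p$. The rows in each box form a matrix of rank $O(p^2)$. In particular, the nonnegative rank of $M$ is $\Theta(n^k)$.

## 5 Consequences for Common Fairness Constraints

### 5.1 Averaged Intersectional Constraints

Constraint (18) of the PLADA paper is one linear form in the per-sample losses, so $m=r=1$. Consider three attributes, small $\varepsilon$ and $N\ge1/\varepsilon$. A representative made of such averages needs $\Omega(\varepsilon^{-3})$ of them in the worst case, whatever their weights. With auxiliary variables, $\Theta(\varepsilon^{-3/2})$ linear constraints are necessary and sufficient. These statements are asymptotic, and our constants give no numerical bound for the 535-group experiment.

### 5.2 Non-Smooth and Smooth Merging

The demographic parity constraint (15) of that paper is an absolute value and has arity one. Its equalized odds constraint (17) has arity two. A softmax constraint $z_3\ge\log(\exp z_1+\exp z_2)$ has arity three. By Theorem 1(a), no system of constraints of these forms improves on the order $B^{k/2}$. With semidefinite blocks of size $p\times p$, the number of blocks must be $\Omega((B/p^2)^{k/2})$. A single convex constraint suffices, but in the worst case it must read $\Omega(B)$ linear forms.

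### 5.3 Two-Sided Parity

Parity is usually imposed in both directions, with a positive budget $\tau$.

**Corollary 4.** *Suppose that Assumption 1 holds and $C/B\le\tau\le1/24$, with $C$ sufficiently large. Theorems 1 and 2 remain true if the requirement in Definition 1 is replaced by*

$$\max_t|V_t(v)|\le\tau\ \Longrightarrow\ v\text{ is accepted}\ \Longrightarrow\ \max_t|V_t(v)|\le\tau+\varepsilon.$$

## 6 Conclusions

For threshold groups on $k\ge3$ attributes, the optimal size exponent of a convex representative is $k/2$ with auxiliary variables and $k$ without them. The lower bounds hold for every solver, because they concern the constraint system itself. They require that system to be fixed in advance, convex in $(v,z)$, and valid for all output vectors. They do not cover constraints generated during training or tailored to a restricted model class. When $\varepsilon>1/N$ and $r$ grows, a polylogarithmic factor in $r$ remains between our bounds.

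## A Notation and Basic Facts

We write $[n]=\{1,\dots,n\}$ and $K=\binom k2$. Expectations, densities and $L_p$ norms on finite sets refer to the uniform distribution. We use four standard facts.

**(F1) Affine Farkas lemma** (Schrijver, 1986, Chapter 7). Let $f_1,\dots,f_p$ be affine functions such that $\{f_1\ge0,\dots,f_p\ge0\}$ is nonempty. Every affine function that is nonnegative on this set is a nonnegative combination of $1,f_1,\dots,f_p$.

**(F2) Hypercontractivity** (O'Donnell, 2014, Chapter 10). Consider finitely many independent variables, uniform on $[k-1]$. If $\psi$ is a sum of functions that each depend on at most $k$ of them, then $\|\psi\|_{2k}\le(2k^2)^{k/2}\|\psi\|_2$.

**(F3) Shearer's inequality** (Chung et al., 1986). If every projection of $Y\subseteq[n]^k$ onto two coordinates has at most $p$ elements, then $|Y|\le p^{k/2}$.

**(F4) Trace and rank.** Every real square matrix satisfies $(\operatorname{tr}X)^2\le\operatorname{rank}(X)\|X\|_F^2$. Indeed, $|\operatorname{tr}X|$ is at most the sum of the singular values, and Cauchy–Schwarz applies to that sum.

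## B Proofs of Key Properties

The first two lemmas support Algorithm 1. Part (b) of the first is a truncated range tree (Bentley, 1980).

**Lemma 5** (Blocks and subsums). *Let $S\subseteq[N]$.*

*(a) For $x\ge0$, any interval of thresholds can be cut into at most $1+|S|/\max\{1,x\}$ blocks, each splitting at most $x$ samples of $S$.*

*(b) Suppose that $|S|\le bu$ with $b\ge1$. There are at most $Cb\Lambda(b)$ linear forms in $v$ with the following property. For each $t$, the sum $\widetilde W_S(t)$ of a fixed subset of them satisfies $|\widetilde W_S(t)-W_S(t)|\le e/N$ for all $v\in[0,1]^N$.*

*Proof.* (a) Take maximal blocks from left to right. For each block $[a,a']$ other than the last, more than $x$ samples have their attribute in $(a,a'+1]$. These ranges are disjoint, and each contains at least $\max\{1,x\}$ samples.

(b) If $\varepsilon\le1/N$, use the forms $w_i$ for $i\in S$. Assume otherwise, so that $u=e$.

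Fix $p>0$. For a set of at most $2^gp$ samples, and groups defined by the first $\ell$ attributes, we construct a family of at most $f_\ell(g)$ subsets. Each group will be a disjoint union of members of the family and at most $p\lambda_\ell(g)$ leftover samples. We can take $f_0=1$ and $\lambda_0=0$. For $\ell\ge1$, we can take $f_\ell(0)=0$ and $\lambda_\ell(0)=1$.

For $\ell,g\ge1$, let $a$ be a median of attribute $\ell$, and define $S_<$, $S_\le$ and $S_>$ by comparison with $a$. If $t_\ell<a$, the group lies in $S_<$. Otherwise it is the disjoint union of a group in $S_>$ and a group in $S_\le$ defined by $\ell-1$ attributes. Thus we may take

$$f_\ell(g)=2f_\ell(g-1)+f_{\ell-1}(g),\qquad \lambda_\ell(g)=\lambda_\ell(g-1)+\lambda_{\ell-1}(g).$$

Starting from $f_1(g)=2^g-1$ and $\lambda_1(g)=1$, induction gives $f_k(g)\le2^g(g+1)^{k-1}$ and $\lambda_k(g)\le(g+1)^{k-1}$.

Choose the least $g\ge0$ with $2^g\ge b(g+1)^{k-1}$, and put $p=be2^{-g}$. At most $e$ samples are left over. The family has at most $2b(g+1)^{2k-2}\le Cb\Lambda(b)$ members. Use the forms $\sum_{i\in E}w_i$ for its members $E$, and recall that $|w_i|\le1/N$. $\square$

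**Lemma 6** (The partition of T. M. Chan, 2013). *There is a tree of cells satisfying (3).*

*Proof.* At depth $d$, let $o_d(\ell)\in\{0,\dots,k-1\}$ be the residue of $\ell-1-d$ modulo $k$. For each sample and each pair of sides $\ell<\ell'$ that both split it, count the weight $2^{(o_d(\ell)+o_d(\ell'))/k}$. Let $\Phi(Q)$ be the total. Then $\Phi\le2k^2N$ at the root, and $|S(Q)|\le\Phi(Q)$ at every other cell.

Cut the side $\ell$ with $o_d(\ell)=0$. Among the terms involving $\ell$, let $a$ be a weighted median of the values $s_{i\ell}$. Separate the thresholds below $a$ from the rest. If there are no such terms, use $Q$ itself as the only child.

Neither new interval splits a sample with $s_{i\ell}=a$. Each child therefore inherits at most half of the weight involving $\ell$. At the next depth, these weights are multiplied by $2^{(k-2)/k}$ and all others by $2^{-2/k}$. Hence $\Phi(Q')\le2^{-2/k}\Phi(Q)$, which proves (3). $\square$

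The remaining lemmas support the lower bounds. For $q\in\{1,2\}$, a *table of order $q$* is a family $h$ of functions $h_L:[n]^L\to\mathbb R$, indexed by the $q$-element sets $L\subseteq[k]$. It has $P=\binom kq n^q$ entries. Let $\|h\|_\infty$ be its largest absolute entry, and write $h(t)=\sum_Lh_L(t_L)$.

**Lemma 7** (Embedding tables). *If $384P\le B$, there is an instance with $N$ samples, all of whose groups have at least $N/4$ members, with the following property. Every $\varepsilon$-representative yields a convex system on tables, with the same arities and auxiliary variables, such that for $\|h\|_\infty\le1$,*

$$\max_th(t)\le0\ \Longrightarrow\ h\text{ is accepted}\ \Longrightarrow\ \max_th(t)\le\tfrac14.\tag{7}$$

*Proof.* Take $T_\ell=[n]$ and $\nu=\lfloor N/(3P)\rfloor$. For each $L$ and $a\in[n]^L$, create $\nu$ samples whose attributes equal $a$ on $L$ and $0$ elsewhere. Divide the remaining samples as evenly as possible between *inside* samples at $(0,\dots,0)$ and *outside* samples at $(n+1,\dots,n+1)$. There are at least $N/4$ of each. Inside samples belong to every group, and outside samples to none.

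Extend $h_L$ by zero where a coordinate is $0$. Let $\partial h_L$ be its backward difference in all $q$ coordinates, so that $\sum_{a\le t_L}\partial h_L(a)=h_L(t_L)$. Give samples of type $(L,a)$ the output $\frac12+\partial h_L(a)/16$, and give inside samples the output $\frac12$. Give outside samples the common output that makes $\bar v=\frac12$. This defines an affine map $h\mapsto v(h)$.

If $\|h\|_\infty\le1$, then $|\partial h_L|\le4$. At most $N/3$ samples have a type $(L,a)$, and their outputs deviate from $\frac12$ by at most $\frac14$. The outside outputs therefore deviate by at most $\frac13$, so $v(h)\in[0,1]^N$. Moreover,

$$V_t(v(h))=\kappa\,h(t),\qquad \kappa=\frac{\nu}{16N}\in\Big[\frac1{96P},\frac1{48P}\Big].$$

Since $\kappa\ge4/B\ge4\varepsilon$, substituting $v(h)$ into the representative gives (7). Constant terms are absorbed by translating the sets $\mathcal C_j$. $\square$

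Next we construct a signed density under which $k$ variables appear to take distinct values among $k-1$ colors. Let $\mathbb E_\ell$ denote averaging over coordinate $\ell$ of $y\in[k-1]^k$.

**Lemma 8** (Signed density). *There is a function $D:[k-1]^k\to\mathbb R$ with $\mathbb ED=1$ and $\mathbb E[D\cdot\operatorname{coll}]=0$. For each pair $\ell<\ell'$, there is also a function $g_{\ell\ell'}\ge-D$ with $\mathbb E_\ell g_{\ell\ell'}=\mathbb E_{\ell'}g_{\ell\ell'}=0$.*

*Proof.* For $J\subsetneq[k]$, let $p_J$ be the density of a uniform $y$ conditioned to have distinct colors on $J$. Symmetry among the colors gives $\mathbb E_\ell p_J=p_{J\setminus\{\ell\}}$. Define

$$D=\sum_{J\subsetneq[k]}(-1)^{k-1-|J|}p_J.$$

Apply $\mathbb E_\ell$. The terms for $J\not\ni\ell$ and $J\cup\{\ell\}$ cancel in pairs, except for $J=[k]\setminus\{\ell\}$. Hence $\mathbb E_\ell D=p_{[k]\setminus\{\ell\}}$, and in particular $\mathbb ED=1$. Since $k\ge3$, we can average first over a coordinate outside any given pair. This gives $\mathbb E[D\,\mathbf 1\{y_\ell=y_{\ell'}\}]=0$ for every pair.

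Let $\mu$ be the density of a uniform $y$ conditioned to have $\{\ell,\ell'\}$ as its only colliding pair. Deleting either coordinate of this pair leaves a uniform permutation of the colors. Thus $\mathbb E_\ell\mu=\mathbb E_\ell D$ and $\mathbb E_{\ell'}\mu=\mathbb E_{\ell'}D$. Take $g_{\ell\ell'}=\mu-D$. $\square$

The next lemma is the main step. It shows that the rows of a nonnegative low-rank matrix that correlate negatively with $D$ have small total mass. Put $\gamma=1/(4K)$.

**Lemma 9** (Bad rows). *Let $R(t,\chi)\in[0,1]$ be a matrix of rank $r$, and let $a(t)=\mathbb E_\chi R(t,\chi)$. Call $t$ bad if*

$$\mathbb E_\chi\big[R(t,\chi)D(\chi(t))\big]<-\gamma\,a(t).$$

*Then $\sum_{t\text{ bad}}a(t)\le Cr^{k/2}$.*

*Proof.* For $x\in(0,1]$, let $Y_x$ be the set of bad rows with $a(t)\ge x$. Fix $\ell<\ell'$. Choose $Z\subseteq Y_x$ containing exactly one row for each value of $(t_\ell,t_{\ell'})$ that occurs in $Y_x$. For $t,t'\in Z$, define

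$$\rho_t(\chi)=\frac{R(t,\chi)}{a(t)},\qquad g_t(\chi)=g_{\ell\ell'}(\chi(t)),\qquad X_{tt'}=\mathbb E[\rho_t\,g_{t'}].$$

The functions $\rho_t$ span a space of dimension at most $r$, so $\operatorname{rank}X\le r$. Since $\rho_t\ge0$ and $g_{\ell\ell'}\ge-D$, badness gives $X_{tt}>\gamma$.

The functions $g_t$, $t\in Z$, are orthogonal. Indeed, distinct $t,t'\in Z$ differ in coordinate $\ell$ or $\ell'$, say $\ell$. Then $g_{t'}$ does not depend on the variable $\chi_\ell(t_\ell)$, while averaging $g_t$ over that variable gives zero.

Let $\alpha\in\mathbb R^Z$ be a Euclidean unit vector, and put $\psi=\sum_{t'}\alpha_{t'}g_{t'}$. Orthogonality gives $\|\psi\|_2=\|g_{\ell\ell'}\|_2\le C$, so $\|\psi\|_{2k}\le C$ by (F2). The function $\rho_t$ is a probability density bounded by $1/x$. Jensen's inequality therefore yields

$$\Big|\sum_{t'}X_{tt'}\alpha_{t'}\Big|\le\mathbb E[\rho_t|\psi|]\le\big(\mathbb E[\rho_t\psi^{2k}]\big)^{1/(2k)}\le Cx^{-1/(2k)}.$$

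Thus each row of $X$ has squared Euclidean norm at most $Cx^{-1/k}$. By (F4),

$$\gamma^2|Z|^2\le r\cdot|Z|\cdot Cx^{-1/k},\qquad\text{so}\qquad |Z|\le Crx^{-1/k}.$$

This bounds every two-coordinate projection of $Y_x$. By (F3), $|Y_x|\le Cr^{k/2}x^{-1/2}$. Finally,

$$\sum_{t\text{ bad}}a(t)=\int_0^1|Y_x|\,dx\le Cr^{k/2}.\qquad\square$$

## C Proofs of Main Results

### C.1 Proof of Theorem 3

*Proof.* We have $0\le R_j\le M\le K$, so Lemma 9 applies to $R_j/K$. Separating its bad rows from the others gives

$$\sum_t\mathbb E_\chi\big[R_j(t,\chi)D(\chi(t))\big]\ge-\gamma\sum_t\mathbb E_\chi R_j(t,\chi)-CK\|D\|_\infty\operatorname{rank}(R_j)^{k/2}.$$

Sum over $j$. For each $t$, the vector $\chi(t)$ is uniform on $[k-1]^k$, so the left side becomes $-n^k/2$ by Lemma 8. The first terms on the right sum to at least $-\gamma Kn^k=-n^k/4$. Hence

$$\frac{n^k}{4}\le CK\|D\|_\infty\sum_j\operatorname{rank}(R_j)^{k/2}.$$

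The function $D$ depends only on $k$, which completes the proof. $\square$

### C.2 Proof of Theorem 1

*Proof of (a).* Apply Lemma 7 with $q=2$ and $n=\lfloor\sqrt{B/(384K)}\rfloor$. To the resulting system, add the $P=Kn^2$ constraints $|h_L(a)|\le1$, each of arity one. By (7), every solution of the enlarged system satisfies $h(t)\le\frac14$ for all $t$.

For each coloring $\chi$, define the table

$$h^\chi_{\{\ell,\ell'\}}(a,a')=\frac1K-\mathbf 1\{\chi_\ell(a)=\chi_{\ell'}(a')\}.$$

Then $\|h^\chi\|_\infty\le1$ and $h^\chi(t)=1-\operatorname{coll}(\chi(t))\le0$. Hence there is a solution $\xi^\chi=(h^\chi,z^\chi)$.

Replace each $\mathcal C_j$ by the convex hull of the finitely many points $A_j\xi^\chi$. By convexity, this can only shrink the solution set. The new solution set is a polyhedron containing every $\xi^\chi$, and $\frac12-h(t)$ is nonnegative on it. Apply (F1) and group the terms by constraint, placing the constant term in the first group. We obtain the identity

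$$\tfrac12-h(t)=\sum_{j=1}^{m+P}f_{j,t}\big(A_j(h,z)\big),$$

where $f_{j,t}$ is affine on $\mathbb R^{r_j}$ and nonnegative at every $A_j\xi^\chi$.

Evaluating at $\xi^\chi$ gives $M=\sum_jR_j$, where $R_j(t,\chi)=f_{j,t}(A_j\xi^\chi)$. Each $R_j$ is nonnegative and has rank at most $r_j+1\le2r_j$. Theorem 3 now implies

$$\sum_{j=1}^mr_j^{k/2}+Kn^2\ge cn^k.$$

Since $k\ge3$ and $B\ge B_0$, the term $Kn^2$ is at most half of the right side. Also $n\ge c\sqrt B$, and the claim follows. $\square$

*Proof of (b).* We first verify that Algorithm 1 produces an $\varepsilon$-representative. Fix $v\in[0,1]^N$. The inequalities (5) have a least solution $z^*$, obtained from the root downward by setting each variable to the largest of its lower bounds. The left side of (6) is nondecreasing in $z$. Thus $v$ is accepted exactly when $z^*$ satisfies (6).

For $t\in U(Q)$, put $\Psi_Q(t)=\sum_\ell z^*_{Q,\ell,t_\ell}+W_{S(Q)}(t)$. Let $Q'$ be a retained child of $Q$, of depth $d$. For $t\in U(Q)\cap Q'$, equation (4) gives

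$$\Psi_Q(t)=\sum_\ell\big(z^*_{Q,\ell,t_\ell}+\phi_{Q',\ell}(t_\ell)\big)+W_{S(Q')}(t).$$

Rounding $t$ by the maps $\pi_{Q',\ell}$ changes the membership of at most $ke_d$ samples of $S(Q')$. It therefore changes the last term by at most $ke_d/N$. The points that round to a given $t'\in U(Q')$ form a product set, and the maximum of the first sum over that set is $\sum_\ell z^*_{Q',\ell,t'_\ell}$. Consequently,

$$\Big|\max_{U(Q)\cap Q'}\Psi_Q-\max_{U(Q')}\Psi_{Q'}\Big|\le\frac{ke_d}N.$$

The retained children cover $U(Q)$. Rounding at the root costs at most $ke_0/N$, and replacing $W$ by $\widetilde W$ at the leaves costs at most $e/N$. So the largest left side of (6) at $z^*$ is within $\eta$ of $\max_tV_t(v)$. Every fair vector is therefore accepted, and every accepted vector has violation at most $2\eta\le\varepsilon$.

We now count the constraints. Minimality of $H$, together with $u\ge c_0N/B$ and $b\le B$, gives $2^H\le C(B/b)^{k/2}$. We also have

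$$n_d\le bu\,2^{2(H-d)/k},\qquad \max\{1,e_d\}\ge u\,2^{-(H-d)/(2k)}.$$

By Lemma 5(a) and $k\ge3$, each side of a cell of depth $d$ has at most $2b\,2^{5(H-d)/6}$ blocks. The number of inequalities (5) is thus at most

$$\sum_{d<H}2^{d+1}\cdot k\cdot2b\,2^{5(H-d)/6}\le Cb\,2^H.$$

There are at most $2^H$ constraints (6). By Lemma 5(b), each has arity at most $2kb+Cb\Lambda(b)\le C_1b\Lambda(b)$, where $C_1\ge1$.

Choose $b=\max\{1,r/(C_1\Lambda(r))\}$, so that $b\le r$. Collect the inequalities (5) into bundles of at most $r$. Each bundle is one polyhedral constraint of arity at most $r$, and $C2^H$ bundles suffice. If $b>1$, every constraint (6) has arity at most $r$. If $b=1$, each consists of at most $2^k$ linear inequalities, which we list separately. The total is at most $C(B/b)^{k/2}\le C(\Lambda(r)B/r)^{k/2}$. $\square$

### C.3 Proof of Theorem 2

*Proof of (a).* Apply Lemma 7 with $q=1$ and $n=\lfloor B/(384k)\rfloor$. The system accepts the polytope $\mathcal F=\{h:\|h\|_\infty\le1,\ \max_th(t)\le0\}$. For $t\in[n]^k$, define

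$$h^t_\ell(a)=\tfrac13\big(\tfrac1k-2\cdot\mathbf 1\{a\ne t_\ell\}\big).$$

Since $\|h^t\|_\infty\le1$ and $h^t(t)=\frac13>\frac14$, some constraint rejects $h^t$. Let $Y_j$ be the set of $t$ for which constraint $j$ does so.

For $t\in Y_j$, the point $A_jh^t$ lies outside the compact convex set $A_j\mathcal F$. Strict separation gives a linear form $\beta^t$ in the row space of $A_j$ such that $\beta^t(h)<\beta^t(h^t)$ for all $h\in\mathcal F$.

Fix $\ell$, and let $\beta^t_a$ be the coefficient of $h_\ell(a)$ in $\beta^t$. Add $\omega/3$ to $h^t_\ell$, where $\omega(t_\ell)=-1$ and $\omega(a)=\operatorname{sign}\beta^t_a$ for $a\ne t_\ell$. The resulting table $h$ has $\|h\|_\infty\le1$, and for every $t'$,

$$3h(t')=1-2\,|\{\ell':t'_{\ell'}\ne t_{\ell'}\}|+\omega(t'_\ell)\le0.$$

Hence $h\in\mathcal F$, and separation gives $\beta^t_{t_\ell}>\sum_{a\ne t_\ell}|\beta^t_a|$.

Take any points of $Y_j$ with distinct $\ell$th coordinates. The square matrix $(\beta^t_{t'_\ell})$ indexed by these points is strictly diagonally dominant, so their forms $\beta^t$ are linearly independent. There are thus at most $r_j$ such points. This holds for every $\ell$, so $|Y_j|\le r_j^k$. The sets $Y_j$ cover $[n]^k$, which gives $\sum_jr_j^k\ge n^k\ge cB^k$. $\square$

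*Proof of (b).* Let $b\in[1,B]$. By Lemma 5(a), each $T_\ell$ can be cut into at most $1+N/(bu)\le CB/b$ blocks, each splitting at most $bu$ samples. Consider a product $Q$ of blocks, and let $S$ be the set of samples split by at least one of its sides. Then $|S|\le kbu$. For $t\in Q$ we have $V_t=\phi_Q+W_S(t)$, where $\phi_Q$ is one linear form in $v$. For each $Q$, impose

$$\max_{t\in Q}\{\phi_Q+\widetilde W_S(t)\}\le e/N.$$

By Lemma 5(b), every fair vector is accepted, and every accepted vector has violation at most $2e/N\le\varepsilon$. There are at most $C(B/b)^k$ constraints, each of arity at most $C_1b\Lambda(b)$ after enlarging $C_1$.

Take $b=\max\{1,r/(C_1\Lambda(r))\}$. If $b>1$, the arities are at most $r$. If $b=1$, each $\widetilde W_S(t)$ is a subsum of boundedly many forms. Each constraint then consists of boundedly many distinct linear inequalities, which we list separately. In both cases the total is at most $C(\Lambda(r)B/r)^k$. $\square$

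### C.4 Proof of Corollary 4

*Proof.* For the upper bounds, apply each construction separately to $V$ and to $-V$, and raise the right sides of its final constraints by $\tau$.

For the lower bounds, modify the outputs in Lemma 7. Distribute a total increase of $\tau N$ evenly among the inside samples, and the same total decrease among the outside samples. Each output changes by at most $4\tau\le\frac16$, so it remains in $[0,1]$. Now $V_t(v(h))=\tau+\kappa h(t)$.

For the values of $n$ used above, $P\ge cB$ and hence $\kappa\le C/B$. The lower bound on $\tau$ therefore ensures $\kappa K\le2\tau$. If $\|h\|_\infty\le1$, then $|h(t)|\le K$. So $\max_th(t)\le0$ implies $|V_t|\le\tau$ for all $t$, and acceptance implies $\kappa h(t)\le\varepsilon$. Thus (7) holds, and both lower-bound proofs apply unchanged. $\square$
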